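# A short proof of almost sure convergence for the Anderson-accelerated stochastic extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Bian and Chen proved that their Anderson-accelerated stochastic extragradient algorithm converges almost surely to a solution of a stochastic variational inequality with a pseudomonotone mean operator. We give a short, self-contained proof of this theorem. Each iteration is compared with the exact extragradient step of the same stepsize. This yields one pathwise inequality with one error term, and the variance formula for a sample mean shows that the errors are summable. No martingale theory or empirical process theory is used. The proof needs second moments in place of fourth moments, allows every line search parameter in $(0,1)$, and allows the two samples of an iteration to be dependent. Under the original moment assumption, it also gives the $\mathcal O(1/N)$ rate for the mean squared residual, with no explicit dependence on the dimension.

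**Keywords:** stochastic variational inequality, Anderson acceleration, extragradient method, line search, quasi-Fejér sequence.

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be closed and convex, let $\xi$ be a random variable with values in a measurable space $\Xi$, and let $T:\Xi\times\mathbb R^n\to\mathbb R^n$ be measurable with mean $H(x):=\mathbb E[T(\xi,x)]$. The stochastic variational inequality ${\rm SVI}(X,H)$ asks for a point $x^*\in X$ with

$$\langle H(x^*),x-x^*\rangle\ge0,\qquad\forall x\in X. \tag{1}$$

Its solution set ${\rm SOL}(X,H)$ is taken to be nonempty throughout. Our subject is the almost sure convergence theorem of Qu, Bian and Chen [11, Theorem 3.2] for their Anderson(1)-SEG algorithm.

### 1.1 Stochastic approximation

Stochastic approximation goes back to Robbins and Monro [12] and was applied to (1) by Jiang and Xu [8]. Iusem et al. [6] treated pseudomonotone problems by running Korpelevich's extragradient method [9] with sample averages of growing size. In [7] they added a line search to this stochastic extragradient (SEG) method, so that the Lipschitz constant need not be known.

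The line search evaluates a sample average at a point that depends on the same sample. The resulting error is not an average of independent centered vectors. In [7] it is bounded by empirical process theory, through a chaining argument whose constants grow with $n$.

Two recent papers treat such errors by elementary means, for other algorithms. Xiao, Shanbhag and Xie [17, Lemma 3.5] compare the trial point with the noise-free trial point for the previous stepsize. They work on a compact set with uniformly bounded variance. Their bound contains the probability that the stepsize changes, which they control by resetting the stepsize only periodically. That control is unavailable for the algorithm of [11], which resets it at every iteration. In stochastic optimization, Wang, Shanbhag and Xie [16] bound a stepsize-dependent error by using the fact that, with a deterministic Lipschitz constant, the accepted stepsize lies in a fixed finite set.

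Our Lemma 3.3 uses both a noise-free trial point and the discreteness of the stepsizes. Here the Lipschitz constant is random and infinitely many stepsizes can occur, so we sum over all of them with geometric weights.

### 1.2 Anderson acceleration for fixed point problems

For every $t>0$, the solutions of (1) are the fixed points of

$$G_t(x):=P_X(x-tH(x)),$$

where $P_X$ is the Euclidean projection onto $X$. Anderson acceleration [1] modifies a fixed point iteration by taking affine combinations whose weights minimize a combined residual. Toth and Kelley [14] proved its local convergence for smooth contractions. Qu, Bian and Chen combined a safeguarded Anderson step with the extragradient method, first for deterministic problems [10] and then for (1) in [11].

The proof in [11] is the only one of their stochastic theorem that we know. It passes through nine lemmas and estimates three oracle errors and a cross term separately. It relies on the Burkholder–Davis–Gundy inequality, a moment bound from [6], the empirical process bound from [7], and the Robbins–Siegmund theorem [13]. The ideas of [16, 17] concern only the third of these tools.

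Our starting point is that [11] assumes $\sum_kS_k^{-1/2}<\infty$ for the sample sizes $S_k$. Errors of order $S_k^{-1/2}$ are then absolutely summable, and no cancellation between iterations is needed. This leads to three contributions.

(i) We prove the theorem from one pathwise inequality (Lemma 3.2) and one first-moment estimate (Lemma 3.3), without any of the four tools above. We take for granted only basic properties of projections, Fatou's lemma, and the Hölder, Jensen and Minkowski inequalities.

(ii) The proof works under weaker hypotheses. Second moments suffice, the line search parameter ranges over $(0,1)$ rather than $(0,1/\sqrt3)$, and the two samples of an iteration may even coincide.

(iii) Under fourth moments, the same lemmas give the convergence rate and the oracle complexity, without the dimension factor inherited from [7].

The deterministic ingredients are known. The estimate for an exact extragradient step is classical [5, 9], and the algebra for the Anderson step is from [10, 11]. The final limit argument is the usual one for quasi-Fejér sequences [2]. Summable errors are treated in this spirit in [4] for the extragradient method and in [3, 15] for stochastic splitting methods. What we add is the reduction of the sampled line search and all three kinds of update to a single inequality of that type.

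Section 2 collects elementary facts. Section 3 recalls the algorithm and contains the proofs, and Section 4 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $|Z|_m:=(\mathbb E\|Z\|^m)^{1/m}$ for the $L^m$-norm of a random vector or scalar. The residual function is

$$r_t(x):=\|x-G_t(x)\|,\qquad x\in\mathbb R^n,\ t>0.$$

Expanding the squares shows that

$$(a+e)^2+c\le\big(\sqrt{a^2+c}+e\big)^2,\qquad a,c,e\ge0. \tag{2}$$

**Definition 2.1.** The operator $H$ is *pseudomonotone on $X$* if, for $x,y\in X$, the inequality $\langle H(x),y-x\rangle\ge0$ implies $\langle H(y),y-x\rangle\ge0$.

**Lemma 2.1** [5, Section 1.5].

(i) *The map $P_X$ is nonexpansive. Moreover, $w=P_X(v)$ if and only if $w\in X$ and $\langle v-w,u-w\rangle\le0$ for all $u\in X$.*

(ii) *If $x,g\in\mathbb R^n$, $w=P_X(x-g)$ and $u\in X$, then*
$$\|w-u\|^2\le\|x-u\|^2-\|x-w\|^2+2\langle g,u-w\rangle.$$

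(iii) *For $x\in\mathbb R^n$ and $t>0$, we have $r_t(x)=0$ if and only if $x\in{\rm SOL}(X,H)$.*

Parts (ii) and (iii) are rewritings of the inequality in (i).

**Lemma 2.2.** *Let $s\in\{1,2\}$, and let $W_1,\dots,W_S$ be independent, identically distributed (i.i.d.) centered random vectors in $L^{2s}$. Then*
$$\Big|\frac1S\sum_{j=1}^SW_j\Big|_{2s}\le\frac{2|W_1|_{2s}}{\sqrt S}.$$

*Proof.* For $s=1$, use $\mathbb E\|\sum_jW_j\|^2=S\,\mathbb E\|W_1\|^2$. For $s=2$, expand $\|\sum_jW_j\|^4$ into the terms $\langle W_i,W_j\rangle\langle W_k,W_l\rangle$. A term in which some index occurs exactly once has mean zero. At most $3S^2$ terms remain, and each has mean at most $\mathbb E\|W_1\|^4$ by Hölder's inequality. ∎

The case $s=2$ and the following standard fact (cf. [5, Proposition 10.3.6]) are needed only for the convergence rate.

**Lemma 2.3.** *If $x\in\mathbb R^n$ and $0<t\le\gamma$, then $r_t(x)\ge(t/\gamma)\,r_\gamma(x)$.*

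*Proof.* Put $v=x-G_t(x)$ and $w=x-G_\gamma(x)$. Lemma 2.1(i) gives $\langle v/t-H(x),v-w\rangle\le0$ and $\langle w/\gamma-H(x),w-v\rangle\le0$. Adding these and using the Cauchy–Schwarz inequality, we get
$$\big(\|v\|/t-\|w\|/\gamma\big)\big(\|v\|-\|w\|\big)\le\langle v/t-w/\gamma,v-w\rangle\le0.$$
If $\|v\|<(t/\gamma)\|w\|$, both factors on the left would be negative, which is impossible. ∎

## 3 The stochastic algorithm and its convergence analysis

### 3.1 Framework of the algorithm

For a sample $\zeta=(\zeta_1,\dots,\zeta_S)$, define the empirical operator and its error by
$$H_\zeta(x):=\frac1S\sum_{j=1}^ST(\zeta_j,x),\qquad\epsilon_\zeta(x):=H_\zeta(x)-H(x).$$
The algorithm below is that of [11], with a larger range for $\mu$.

**Algorithm 1 (Anderson(1)-SEG).** Fix $x_0\in X$, $\gamma\in(0,1]$, $\rho,\mu\in(0,1)$, $\nu\ge0$, $\tau>1/2$, $M>0$ and positive integers $S_k$. Put $\theta_0=1$ and $\Gamma:=\{\gamma\rho^m:m=0,1,\dots\}$. Iteration $k=0,1,\dots$ consists of the following steps.

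**Step 1.** Draw samples $\xi^k$ and $\eta^k$, each of size $S_k$. If $P_X(x_k-\gamma H_{\xi^k}(x_k))=x_k$, end the iteration with $x_{k+1}=x_k$ and $\theta_{k+1}=\theta_k$ (a *null step*).

**Step 2.** Let $t_k$ be the largest $t\in\Gamma$ for which $y=P_X(x_k-tH_{\xi^k}(x_k))$ satisfies
$$t\|H_{\xi^k}(x_k)-H_{\xi^k}(y)\|\le\mu\|x_k-y\|, \tag{3}$$
and let $y_{k+0.5}$ be the corresponding point $y$.

**Step 3.** Put
$$y_{k+1}=P_X\big(x_k-t_kH_{\eta^k}(y_{k+0.5})\big),\qquad F_k=y_{k+0.5}-x_k,\qquad\tilde F_k=y_{k+1}-x_k.$$
If $\|\tilde F_k\|<\min\{\|F_k\|,\nu\theta_k^{-\tau}\}$, let $\alpha_k=\langle\tilde F_k,\tilde F_k-F_k\rangle/\|\tilde F_k-F_k\|^2$. If not, let $\alpha_k=M+1$.

**Step 4.** If $|\alpha_k|\le M$, put $x_{k+1}=\alpha_kx_k+(1-\alpha_k)y_{k+1}$ and $\theta_{k+1}=\theta_k+1$ (an *Anderson step*). If not, put $x_{k+1}=y_{k+1}$ and $\theta_{k+1}=\theta_k$.

In a null step we set $t_k=\gamma$ and $y_{k+0.5}=x_k$. These are the values that Step 2 would return, since (3) then reads $0\le0$. An Anderson step may leave $X$, and we never assume that $x_k\in X$.

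Let $\mathcal F_k$ be the $\sigma$-algebra generated by the samples drawn before iteration $k$. Both $x_k$ and $\theta_k$ are $\mathcal F_k$-measurable.

**Assumption 1.** $H$ is pseudomonotone on $X$.

**Assumption 2** (with $s\in\{1,2\}$). There is a measurable function $L:\Xi\to\mathbb R$ such that, almost surely, $L(\xi)\ge1$ and $T(\xi,\cdot)$ is $L(\xi)$-Lipschitz on $\mathbb R^n$. Moreover, $|L(\xi)|_{2s}<\infty$, and $|T(\xi,\check x)|_{2s}<\infty$ for some $\check x\in\mathbb R^n$.

**Assumption 3.** Each of $\xi^k$ and $\eta^k$ consists of $S_k$ i.i.d. copies of $\xi$, the pair $(\xi^k,\eta^k)$ is independent of $\mathcal F_k$, and $\sum_kS_k^{-1/2}<\infty$.

*Remark 3.1.* The setting of [11] is a special case. Moments of order at least four are assumed there, so Assumption 2 holds for both values of $s$. In addition, [11] requires that $\mu<1/\sqrt3$ and that $\xi^k$ and $\eta^k$ be independent of each other.

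Under Assumption 2, we have $T(\xi,x)\in L^{2s}$ for every $x$, and $H$ is Lipschitz with constant $\bar L:=\mathbb E[L(\xi)]$. In particular, each $r_t$ is continuous. After discarding one null set, each $H_\zeta$ with $\zeta\in\{\xi^k,\eta^k\}$ is Lipschitz with constant
$$L_\zeta:=\frac1{S_k}\sum_{j=1}^{S_k}L(\zeta_j)\ge1.$$

### 3.2 Convergence analysis

**Lemma 3.1.** *Under Assumption 2, the stepsize $t_k$ is well defined and $t_k\ge\kappa/L_{\xi^k}$, where $\kappa:=\min\{\gamma,\rho\mu\}$.*

*Proof.* Every $t\le\mu/L_{\xi^k}$ passes the test (3). Hence $t_k$ exists, and either $t_k=\gamma\ge\gamma/L_{\xi^k}$ or $t_k/\rho>\mu/L_{\xi^k}$. ∎

Let $p_k:=G_{t_k}(x_k)$ be the noise-free trial point for the accepted stepsize. We collect all the sampling error of iteration $k$ in
$$\delta_k:=t_k\Big(\|\epsilon_{\xi^k}(x_k)\|+\|H_{\xi^k}(y_{k+0.5})-H(p_k)\|+\|H_{\eta^k}(y_{k+0.5})-H(p_k)\|\Big).$$
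We also enlarge the distance to a point $u$ by an allowance for future Anderson steps:
$$R_k:=1+M(M+1)\nu^2\sum_{i=\theta_k}^\infty i^{-2\tau},\qquad V_k(u):=\sqrt{\|x_k-u\|^2+R_k}.$$
The numbers $R_k$ are finite because $\tau>1/2$, and they are nonincreasing in $k$.

**Lemma 3.2.** *Suppose that Assumptions 1 and 2 hold, and put $K:=3(M+1)/\sqrt{1-\mu}$. Along each sample path, for all $k$ and all $u\in{\rm SOL}(X,H)$,*
$$V_{k+1}(u)^2+\frac{1-\mu}2\,r_{t_k}(x_k)^2\le\big(V_k(u)+K\delta_k\big)^2. \tag{4}$$

*Proof.* Write $x,y,p,t,\delta$ for $x_k,y_{k+0.5},p_k,t_k,\delta_k$. Put $d=\|x-u\|$ and $r=\|x-p\|=r_t(x)$.

*The exact step.* Let $q=P_X(x-tH(p))$. Lemma 2.1(ii) gives
$$\begin{aligned}\|q-u\|^2&\le d^2-\|x-q\|^2+2t\langle H(p),u-q\rangle,\\ \|p-q\|^2&\le\|x-q\|^2-r^2+2t\langle H(x),q-p\rangle.\end{aligned}$$
Since $p\in X$ and $u$ solves (1), pseudomonotonicity gives $\langle H(p),u-p\rangle\le0$. Adding the two inequalities therefore yields
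$$\begin{aligned}\|q-u\|^2&\le d^2-r^2+2t\langle H(x)-H(p),q-p\rangle-\|q-p\|^2\\&\le d^2-r^2+t^2\|H(x)-H(p)\|^2.\end{aligned}$$
By nonexpansiveness, $\|y-p\|\le t\|\epsilon_{\xi^k}(x)\|\le\delta$. The triangle inequality and (3) then give
$$t\|H(x)-H(p)\|\le\mu\|x-y\|+\delta\le\mu r+2\delta.$$
Convexity of the square gives $(\mu r+2\delta)^2\le\mu r^2+4\delta^2/(1-\mu)$. Hence
$$\|q-u\|^2+(1-\mu)r^2\le\Big(d+\frac{2\delta}{\sqrt{1-\mu}}\Big)^2. \tag{5}$$

*The sampled step.* Let $z=x$ in a null step and $z=y_{k+1}$ otherwise. Then $z=P_X(x-tH_\zeta(y))$, with $\zeta=\xi^k$ in the first case and $\zeta=\eta^k$ in the second. In both cases $\|z-q\|\le\delta$. With $e:=3\delta/\sqrt{1-\mu}$, inequalities (2) and (5) give
$$\|z-u\|^2+(1-\mu)r^2\le(d+e)^2. \tag{6}$$

*The update.* We have $x_{k+1}=(1-\beta)x+\beta z$, where $\beta=1-\alpha_k$ in an Anderson step and $\beta=1$ otherwise. In an Anderson step, $|\alpha_k|\le M$, $\|z-x\|\le\nu\theta_k^{-\tau}$ and
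$$1-2\alpha_k=\frac{\|F_k\|^2-\|\tilde F_k\|^2}{\|\tilde F_k-F_k\|^2}>0.$$
So in every case $\frac12\le\beta\le M+1$ and $\beta(\beta-1)\|z-x\|^2\le R_k-R_{k+1}$. Using (6) and $(M+1)e=K\delta$, we obtain
$$\begin{aligned}\|x_{k+1}-u\|^2&=(1-\beta)d^2+\beta\|z-u\|^2+\beta(\beta-1)\|z-x\|^2\\&\le d^2+\beta(2de+e^2)-\beta(1-\mu)r^2+R_k-R_{k+1}\\&\le(d+K\delta)^2-\tfrac{1-\mu}2r^2+R_k-R_{k+1}.\end{aligned}$$
Finally, $(d+K\delta)^2+R_k\le(V_k(u)+K\delta)^2$ by (2). ∎

It remains to bound $\delta_k$. The point $p_k$ depends on the current sample, but it belongs to the list $\{G_t(x_k):t\in\Gamma\}$, which does not. The error at $G_t(x_k)$ enters with weight $t$, and these weights have a finite sum.

**Lemma 3.3.** *Let $s\in\{1,2\}$, suppose that Assumptions 2 and 3 hold, and fix $x^*\in{\rm SOL}(X,H)$. Put $\ell:=|L(\xi)|_{2s}$ and $\sigma:=|T(\xi,x^*)-H(x^*)|_{2s}$. Then, for all $k$,*
$$|\delta_k|_s\le\frac{C_s}{\sqrt{S_k}}\,|V_k(x^*)|_s,\qquad C_s:=2(\sigma+4\ell^2)\Big(3\ell+\frac2{1-\rho}\Big). \tag{7}$$

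*Proof.* Let $\zeta\in\{\xi^k,\eta^k\}$. Since $t_k\le1$, we have $\|y_{k+0.5}-p_k\|\le\|\epsilon_{\xi^k}(x_k)\|$, and so
$$\|H_\zeta(y_{k+0.5})-H(p_k)\|\le L_\zeta\|\epsilon_{\xi^k}(x_k)\|+\|\epsilon_\zeta(p_k)\|.$$
Bounding the term with $t=t_k$ by the sum over all $t\in\Gamma$, we get
$$\delta_k\le(1+L_{\xi^k}+L_{\eta^k})\|\epsilon_{\xi^k}(x_k)\|+\sum_{t\in\Gamma}t\Big(\|\epsilon_{\xi^k}(G_t(x_k))\|+\|\epsilon_{\eta^k}(G_t(x_k))\|\Big). \tag{8}$$

Now condition on $\mathcal F_k$, and take all norms with respect to the conditional law. Then $x_k$ and $V:=V_k(x^*)\ge1$ are fixed, while the law of $(\xi^k,\eta^k)$ is unchanged. Let $w$ be $x_k$ or one of the points $G_t(x_k)$ with $t\in\Gamma$. The map $G_t$ fixes $x^*$ and is Lipschitz with constant $1+\bar L\le2\ell$, so $\|w-x^*\|\le2\ell V$. Hence
$$|T(\zeta_1,w)-H(w)|_{2s}\le\sigma+2\ell\|w-x^*\|\le(\sigma+4\ell^2)V.$$
Since $w$ is fixed, Lemma 2.2 gives
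$$|\epsilon_\zeta(w)|_{2s}\le\frac{2(\sigma+4\ell^2)V}{\sqrt{S_k}}.$$

Take $L^s$-norms in (8). For the first term, use the Cauchy–Schwarz inequality and $|1+L_{\xi^k}+L_{\eta^k}|_{2s}\le3\ell$. For the series, use Minkowski's inequality and $\sum_{t\in\Gamma}t\le1/(1-\rho)$. The result is
$$\mathbb E[\delta_k^s\mid\mathcal F_k]\le\big(C_sV_k(x^*)/\sqrt{S_k}\big)^s,$$
and taking expectations proves (7). ∎

We can now prove the main theorem. By Remark 3.1, it contains [11, Theorem 3.2].

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold with $s=1$. Then, almost surely, the sequence $\{x_k\}$ of Algorithm 1 converges to a point of ${\rm SOL}(X,H)$, and $r_\gamma(x_k)\to0$.*

*Proof.* By (4), every $u\in{\rm SOL}(X,H)$ satisfies
$$V_{k+1}(u)\le V_k(u)+K\delta_k. \tag{9}$$
Fix one solution $x^*$. From (7) and (9),
$$\mathbb E[V_{k+1}(x^*)]\le\big(1+KC_1S_k^{-1/2}\big)\,\mathbb E[V_k(x^*)].$$
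Since $\sum_kS_k^{-1/2}<\infty$, the numbers $\mathbb E[V_k(x^*)]$ are bounded, and (7) then gives $\mathbb E[\sum_k\delta_k]<\infty$. Fatou's lemma gives $\mathbb E[\liminf_kL_{\xi^k}]\le\bar L$. Thus, almost surely,
$$\sum_k\delta_k<\infty\qquad\text{and}\qquad\liminf_kL_{\xi^k}<\infty. \tag{10}$$

Fix a sample path satisfying (10). For every solution $u$, the nonnegative sequence $V_k(u)+K\sum_{j\ge k}\delta_j$ is nonincreasing by (9), so $V_k(u)$ converges. As $R_k$ converges, so does $\|x_k-u\|$. In particular, $\{x_k\}$ is bounded. Letting $k\to\infty$ in (4) also shows that $r_{t_k}(x_k)\to0$.

By Lemma 3.1 and (10), $t_k$ does not tend to zero. Only finitely many elements of $\Gamma$ exceed any given positive number, so some $t\in\Gamma$ equals $t_k$ for infinitely many $k$. Along these indices, $\{x_k\}$ has a cluster point $\hat x$, and $r_t(\hat x)=0$ by continuity. Hence $\hat x\in{\rm SOL}(X,H)$.

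Taking $u=\hat x$, we see that $\|x_k-\hat x\|$ converges, and its limit is zero because $\hat x$ is a cluster point. Finally, $r_\gamma(x_k)\to r_\gamma(\hat x)=0$. ∎

*Remark 3.2.* The event (10) does not involve $u$, which is why the random point $\hat x$ may be substituted for $u$. A supermartingale argument gives a separate null set for each $u$, and needs an additional separability argument at this step (see [3]).

For completeness, we derive the rate and the oracle complexity from the same lemmas. The next theorem contains [11, Theorem 3.3].

**Theorem 3.2.** *Suppose that Assumptions 1–3 hold with $s=2$, and fix $x^*\in{\rm SOL}(X,H)$. Then*
$$\sum_{k=0}^\infty\mathbb E[r_\gamma(x_k)^2]\le\Phi:=\frac{2\gamma^2\bar L^2\,V_0(x^*)^2}{(1-\mu)\kappa^2}\exp\Big(2KC_2\sum_{k=0}^\infty S_k^{-1/2}\Big).$$
*In particular, $\min_{0\le k\le N}\mathbb E[r_\gamma(x_k)^2]\le\Phi/(N+1)$ for every $N\ge0$.*

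*Proof.* Put $v_k=|V_k(x^*)|_2$ and $a_k=KC_2S_k^{-1/2}$. Taking expectations in (4) and using Minkowski's inequality and (7), we get
$$v_{k+1}^2+\tfrac{1-\mu}2\,\mathbb E[r_{t_k}(x_k)^2]\le(1+a_k)^2v_k^2.$$
By induction,
$$v_{N+1}^2+\frac{1-\mu}2\sum_{k=0}^N\mathbb E[r_{t_k}(x_k)^2]\le v_0^2\prod_{k=0}^N(1+a_k)^2\le v_0^2\exp\Big(2\sum_{k=0}^\infty a_k\Big).$$
Lemmas 2.3 and 3.1, the independence of $L_{\xi^k}$ and $x_k$, and Jensen's inequality give
$$\mathbb E[r_{t_k}(x_k)^2]\ge\frac{\kappa^2}{\gamma^2}\,\mathbb E\big[L_{\xi^k}^{-2}\big]\,\mathbb E[r_\gamma(x_k)^2]\ge\frac{\kappa^2}{\gamma^2\bar L^2}\,\mathbb E[r_\gamma(x_k)^2].$$
Combine the last two displays and let $N\to\infty$. ∎

**Corollary 3.1.** *In Theorem 3.2, take $S_k=\mathcal N\lceil(k+\lambda)^2(\ln(k+\lambda))^{2+2b}\rceil$, with fixed $b>0$ and $\lambda>2$ and any positive integer $\mathcal N$. For $\varsigma\in(0,1/2)$, put $N=\lfloor\Phi/\varsigma\rfloor$. Then $\min_{k\le N}\mathbb E[r_\gamma(x_k)^2]\le\varsigma$. Almost surely, iterations $0,\dots,N$ evaluate $T$ at most*
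$$\Big(3+\max_{k\le N}\log_{1/\rho}\frac{\gamma L_{\xi^k}}\kappa\Big)\cdot\mathcal O\Big(\mathcal N\varsigma^{-3}\big(\ln\varsigma^{-1}\big)^{2+2b}\Big)$$
*times. The implied constant is deterministic and independent of $\mathcal N$ and $\varsigma$.*

*Proof.* Comparison with an integral gives $\sum_kS_k^{-1/2}\le b^{-1}(\ln(\lambda-1))^{-b}$. So $\Phi$ is bounded uniformly in $\mathcal N$, and $N=\mathcal O(\varsigma^{-1})$. The residual bound follows from Theorem 3.2.

If $t_k=\gamma\rho^{m_k}$, iteration $k$ uses at most $(m_k+3)S_k$ evaluations, and Lemma 3.1 gives $m_k\le\log_{1/\rho}(\gamma L_{\xi^k}/\kappa)$. The claim now follows from $\sum_{k\le N}S_k\le(N+1)S_N$. ∎

*Remark 3.3.* For fixed $b$, the choice $\mathcal N=\mathcal O(n^2)$ gives the order stated in [11, Theorem 3.4]. We do not track the dependence on $b$ as $b\to0$. The choice $\mathcal N=1$ is also allowed, and the dimension enters $\Phi$ only through $\bar L$, $\ell$, $\sigma$ and $\|x_0-x^*\|$.

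## 4 Conclusions

When $\sum_kS_k^{-1/2}<\infty$, almost every run of the Anderson(1)-SEG algorithm is a relaxed extragradient iteration with summable errors. Its convergence then follows from the deterministic inequality (4). The dependence created by the line search is handled by the geometric series in (8).

The argument uses the sample growth condition of [11] in an essential way. It does not decide whether the accelerated algorithm converges under the weaker condition $\sum_kS_k^{-1}<\infty$, which suffices without Anderson steps [7].

## References

1. D. G. Anderson, Iterative procedures for nonlinear integral equations. *J. ACM* 12 (1965), 547–560.
2. P. L. Combettes, Quasi-Fejérian analysis of some optimization algorithms. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, 115–152.
3. P. L. Combettes and J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.* 25 (2015), 1221–1248.
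4. Q.-L. Dong, A. Gibali, D. Jiang and Y.-C. Tang, Bounded perturbation resilience of extragradient-type methods and their applications. arXiv:1711.01937 (2017).
5. F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.
6. A. N. Iusem, A. Jofré, R. I. Oliveira and P. Thompson, Extragradient method with variance reduction for stochastic variational inequalities. *SIAM J. Optim.* 27 (2017), 686–724.
7. A. N. Iusem, A. Jofré, R. I. Oliveira and P. Thompson, Variance-based extragradient methods with line search for stochastic variational inequalities. *SIAM J. Optim.* 29 (2019), 175–206.
8. H. Jiang and H. Xu, Stochastic approximation approaches to the stochastic variational inequality problem. *IEEE Trans. Automat. Control* 53 (2008), 1462–1475.
9. G. M. Korpelevich, The extragradient method for finding saddle points and other problems. *Ekonomika i Mat. Metody* 12 (1976), 747–756.
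10. X. Qu, W. Bian and X. Chen, An extra gradient Anderson-accelerated algorithm for pseudomonotone variational inequalities. arXiv:2408.06606 (2024).
11. X. Qu, W. Bian and X. Chen, An Anderson-accelerated stochastic extragradient method for stochastic variational inequalities. arXiv:2605.25837 (2026).
12. H. Robbins and S. Monro, A stochastic approximation method. *Ann. Math. Statist.* 22 (1951), 400–407.
13. H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 1971, 233–257.
14. A. Toth and C. T. Kelley, Convergence analysis for Anderson acceleration. *SIAM J. Numer. Anal.* 53 (2015), 805–819.
15. B. C. Vũ, Almost sure convergence of the forward-backward-forward splitting algorithm. arXiv:1505.05118 (2015).
16. Q. Wang, U. V. Shanbhag and Y. Xie, A Stochastic LineseArch Method (SLAM) for minimizing expectation residuals: weakening boundedness of gradient. arXiv:2610.37947 (2026).
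17. Z. Xiao, U. V. Shanbhag and Y. Xie, Stochastic linesearch methods for stochastic variational inequality problems: parameter-free schemes and non-monotone variants. arXiv:2610.41065 (2026).
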